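# Empirical likelihood for a varying coefficient partially linear model with diverging numbers of parameters and coefficient functions

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G08; secondary 62G15, 62G20

*Keywords:* Varying coefficient partially linear model; Empirical likelihood; Bias correction; Many nuisance parameters; Wilks' theorem

## Abstract

Li, Lin and Zhu (2012) showed that the bias-corrected empirical log-likelihood ratio for the $p$ parameters of a varying coefficient partially linear model is approximately $N(p,2p)$. They required $p$ and the inverse bandwidth $1/h$ to grow more slowly than $n^{1/3}$, and the number $q$ of coefficient functions to be fixed. We study the same statistic when $q$ may diverge and the smoother may use nearly $n$ degrees of freedom. We assume a well-conditioned design, six bounded conditional moments for the errors, and explicit bounds on the smoothing bias. For conditionally sub-Gaussian covariates, our dimension conditions are $\sqrt p\,(p+q)=o(n)$ and $(q+\log n)\log^2n=o(nh)$.

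We obtain two main results. First, throughout this range, the ratio is asymptotically normal with variance $2p$ around a centre that can be computed from the data, under heteroscedasticity of unknown form. Second, for homoscedastic errors and a regular class of designs, the centre is displaced from $p$ by about $\kappa pq/(nh)$, where $\kappa$ is an explicit kernel constant. In that class the usual $N(p,2p)$ calibration is valid if and only if $\sqrt p\,q/(nh)\to0$.

## 1. Introduction

Semiparametric regression models are often fitted with many covariates in both the parametric and the nonparametric part. We consider the varying coefficient partially linear model (VCPLM)

$$Y=X^T\alpha(U)+Z^T\beta+\varepsilon,\qquad E(\varepsilon\mid U,X,Z)=0. \tag{1.1}$$

Here $U$ is a scalar index, $\alpha(\cdot)$ is a vector of $q$ unknown functions, and $\beta\in\mathbb R^p$ is the parameter of interest. The dimensions and the distribution of the data may depend on the sample size $n$.

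For fixed dimensions, Fan and Huang [7] studied profile least squares in (1.1), and You and Zhou [21] studied the empirical likelihood (EL) of Owen [15]. Lam and Fan [11] treated profile likelihood with diverging $p$. Li, Lin and Zhu [12] applied the bias correction of Zhu and Xue [22] to a local linear fit with bandwidth $h$. Their main theorem states that the resulting bias-corrected EL (BCEL) ratio satisfies

$$(2p)^{-1/2}\{\hat{\mathcal R}(\beta)-p\}\xrightarrow{d}N(0,1). \tag{1.2}$$

It assumes that $q$ is fixed, that $n^{-1/3}\log n\ll h\ll n^{-1/6}$, and that $p^{3+2/(k-2)}/n\to0$, where $k$ is a moment order.

More is known about the growth of $p$ when the estimating functions are independent and contain no estimated nuisance parameter. Hjort et al. [9] reached $p=o(n^{1/3})$. Chen et al. [5] and Liu et al. [13] approached $n^{1/2}$. Recently Shen and Xu [19] obtained $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian estimating functions, close to the parametric rate of Portnoy [16]. These results do not apply to the BCEL, whose estimating functions are dependent because they share one nonparametric fit.

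The effect of a large nuisance component has been studied separately. For a parameter of fixed dimension, Bravo et al. [3] gave a general Wilks theorem for two-step EL. Matsushita and Otsu [14] showed that jackknife EL loses pivotality under small bandwidth or many covariate asymptotics, and repaired it. In linear models, Cattaneo et al. [4] corrected robust standard errors for many covariates, and Anatolyev and Sølvsten [1] corrected the $F$ test for many restrictions. We know of no corresponding result for EL when the parameter of interest also has diverging dimension.

This paper makes two contributions, both under conditions (C1)–(C6) of Appendix A. These conditions concern the design, six conditional error moments, the kernel, the dimensions and the smoothing bias.

1. *A limit theorem for large nuisance dimension.* The fit uses about $q/h$ degrees of freedom, which is $o(n^{1/3})$ in [12]. For conditionally sub-Gaussian covariates we allow $\sqrt p\,(p+q)=o(n)$ and $(q+\log n)/h=o(n/\log^2n)$. We show that (1.2) holds when the centre $p$ is replaced by an explicit statistic. The errors may be heteroscedastic, and the sample is not split.

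2. *The exact range of the usual calibration.* We give sufficient conditions for (1.2) itself. Under the homoscedasticity and design assumptions of Theorem 4, we prove that (1.2) holds if and only if $\sqrt p\,q/(nh)\to0$. At the boundary we find the shifted normal limit. Beyond it, the coverage of the usual confidence region tends to zero.

The upper rate $n^{2/3}$ for $p$ is the one suggested by [16,19], and we make no claim about its optimality. Our sharpness result concerns the nuisance dimension. The bandwidth is nonrandom throughout.

Section 2 recalls the BCEL and identifies the source of the displacement. Section 3 defines the new centre and states the theorems. Section 4 gives numerical illustrations. The theorems are proved in Appendix A, using lemmas proved in Appendix B.

## 2. Empirical likelihood

Let $(Y_i,U_i,X_i,Z_i)$, $1\le i\le n$, be an i.i.d. sample from (1.1). We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Bold letters stack observations as rows. Put

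$$\mu(u)=E(XX^T\mid U=u)^{-1}E(XZ^T\mid U=u),\qquad V=Z-\mu(U)^TX,$$

so that $E(XV^T\mid U)=0$.

For a kernel $K$, let $K_r(s)=s^rK(s)$ and $s_j(u)=(U_j-u)/h$. Define

$$G(u)=\sum_{j=1}^n K(s_j(u))\begin{pmatrix}1&s_j(u)\\ s_j(u)&s_j(u)^2\end{pmatrix}\otimes X_jX_j^T,\qquad (\Theta_0(u),\Theta_1(u))=(I_q,0)\,G(u)^{-1}.$$

The local linear smoothing matrix $S$ has entries

$$S_{ij}=\sum_{r=0}^1K_r(s_j(U_i))\,X_i^T\Theta_r(U_i)X_j. \tag{2.1}$$

Set $A=I-S$, $\hat{\mathbf Z}=A\mathbf Z$ and $e(\beta)=A(\mathbf Y-\mathbf Z\beta)$. The BCEL ratio of [12] is

$$\hat{\mathcal R}(\beta)=-2\max\Big\{\sum_i\log(n\pi_i):\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat Z_ie_i(\beta)=0\Big\}, \tag{2.2}$$

with value $\infty$ if the constraints cannot be met. In its dual form it equals $2\sum_i\log\{1+\lambda^T\hat Z_ie_i(\beta)\}$, where $\lambda$ is the Lagrange multiplier.

At the true $\beta$ we have $e=A\boldsymbol\varepsilon+b$, where $b=A\mathbf M$ and $M_i=X_i^T\alpha(U_i)$. Let

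$$\sigma_i^2=E(\varepsilon_i^2\mid U_i,X_i,Z_i),\qquad D=\operatorname{diag}(\sigma_i^2),\qquad \Omega=ADA^T,\qquad \omega_i=\Omega_{ii}.$$

Two matrices govern the ratio:

$$\Sigma_0=\sum_i\omega_i\hat Z_i\hat Z_i^T,\qquad \Sigma_1=\hat{\mathbf Z}^T\Omega\hat{\mathbf Z}.$$

The conditional covariance of $\sum_i\hat Z_ie_i$ is $\Sigma_1$. However, EL treats the summands as uncorrelated and so studentizes by an estimate of $\Sigma_0$. This suggests the centre

$$m_n=\operatorname{tr}(\Sigma_0^{-1}\Sigma_1)=p+\operatorname{tr}(\Sigma_0^{-1}\hat{\mathbf Z}^T\Omega^\circ\hat{\mathbf Z}),\qquad \Omega^\circ=\Omega-\operatorname{diag}(\omega_i). \tag{2.3}$$

Even when the two matrices agree to first order, the trace adds up $p$ small discrepancies. Their sum must be compared with $\sqrt p$.

## 3. Recentred bias-corrected empirical likelihood

### 3.1. Estimating the centre

Let $\circ$ denote the entrywise product. Since $(\omega_i)=(A\circ A)(\sigma_i^2)$, we estimate the error variances by

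$$(\hat\sigma_1^2,\dots,\hat\sigma_n^2)^T=(A\circ A)^{-1}(e_1^2,\dots,e_n^2)^T,\qquad e=e(\beta).$$

This device is used for least squares residuals in [4,17]. With $\tilde{\mathbf Z}=A^T\hat{\mathbf Z}$, define

$$\hat m_n(\beta)=\operatorname{tr}\Big\{\Big(\sum_ie_i^2\hat Z_i\hat Z_i^T\Big)^{-1}\sum_j\hat\sigma_j^2\tilde Z_j\tilde Z_j^T\Big\}. \tag{3.1}$$

No further tuning parameter is involved. Under our conditions all the inverses exist with probability tending to one.

### 3.2. Asymptotic properties of the BCEL ratio

Let $r_\alpha$ and $r_\mu$ be numbers with the following property. On each subinterval of $[0,1]$ of length at most $3h$, the functions $\alpha$ and $\mu$ are uniformly within $r_\alpha$ and $r_\mu$ of affine functions, in the Euclidean and spectral norms respectively. Hölder smoothness of order $s\le2$ in these norms gives a bound $O(h^s)$.

In all the theorems, $\beta$ is the true parameter.

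**Theorem 1.** *Under conditions (C1)–(C6) in Appendix A, with probability tending to one $\hat{\mathcal R}(\beta)$ is finite and the multiplier is unique. Moreover, $|\lambda|=O_P(\sqrt{p/n})$.*

**Theorem 2.** *Under conditions (C1)–(C6), $\hat m_n(\beta)-m_n=o_P(\sqrt p)$ and*

$$(2p)^{-1/2}\{\hat{\mathcal R}(\beta)-\hat m_n(\beta)\}\xrightarrow{d}N(0,1). \tag{3.2}$$

Let $z_\vartheta$ be the upper $\vartheta$ quantile of $N(0,1)$. By Theorem 2, the region

$$\{\beta:\ \hat{\mathcal R}(\beta)\le\hat m_n(\beta)+z_\vartheta\sqrt{2p}\} \tag{3.3}$$

has asymptotic coverage $1-\vartheta$.

**Remark 1.** Call the covariates *conditionally sub-Gaussian* if $E[\exp\{(\theta^TX)^2/C\}\mid U]\le2$ for all unit vectors $\theta$, and likewise for $V$. The quantities in (C5) then satisfy $\zeta_X=O(q+\log n)$, $\zeta_V=O(p+\log n)$ and $v_n=O(1)$. Hence (C5) holds if $p\to\infty$, $h\to0$ and

$$\sqrt p\,(p+q)=o(n),\qquad (q+\log n)\log^2n=o(nh).$$

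The next theorem says when no recentring is needed. Put

$$\delta_n=\frac{pq}{nh}+\min(p,q)\,r_\mu^2.$$

**Theorem 3.** *Assume (C1)–(C6). Then (1.2) holds in each of the following cases:*

*(a) $\delta_n\to0$;*

*(b) $E(\varepsilon^2XV^T\mid U)=0$ and $\delta_n=o(\sqrt p)$.*

The moment condition in (b) holds if the error variance depends on $U$ only. It also holds if that variance depends on $(U,X)$ only and $E(V\mid U,X)=0$.

**Remark 2.** Consider the setting of Theorem 2 of [12], with the error independent of the covariates and the support of $U$ an interval. We add two provisos. The kernel should satisfy our (C4), as the Epanechnikov kernel used there does. Also, $\mu$ should be uniformly Lipschitz in spectral norm, or have entries with uniformly bounded second derivatives.

Condition (C9) of [12] bounds the sixth moments of $\varepsilon$ and of the coordinates of $V$, and $p=o(n^{1/3})$. Thus $\zeta_X=O(n^{1/2})$, $\zeta_V=O(pn^{1/3})$, $v_n=O(1/h)$, $r_\alpha=O(h^2)$ and $r_\mu=O(h)$. It follows that (C5) holds, that $\delta_n\to0$, and that

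$$d_nr_\alpha^2=O(nh^6+pn^{1/3}h^4\log n+ph^3)=o(\sqrt p)$$

in (C6). With these provisos, Theorem 3(a) therefore contains that theorem.

If the covariates are also conditionally sub-Gaussian, the same calculation gives (1.2) for all diverging $p=o(n^{2/3})$. Here $q$ is fixed, $r_\mu=O(h)$, the bandwidth is anywhere in the range of [12], and any heteroscedasticity permitted by (C3) is allowed.

We now show that the condition on $pq/(nh)$ in Theorem 3(b) cannot be weakened. Let $f$ be the density of $U$, and define

$$\Lambda(u)=f(u)E(XX^T\mid U=u),\qquad \tau_n=\frac{\sqrt p\,q}{nh},\qquad \kappa=\int(2K-K*K)^2>0.$$

**Theorem 4.** *Assume (C1)–(C6) and $\min(p,q)r_\mu^2=o(\sqrt p)$. Suppose that the conditional error variance is constant, that $E(V\mid U,X)=0$, and that $E(VV^T\mid U,X)$ is constant. Suppose also that $\Lambda$ is Lipschitz on $[0,1]$ in spectral norm, uniformly in $n$. Then*

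$$m_n=p+\{\kappa+o_P(1)\}\frac{pq}{nh}+o_P(\sqrt p). \tag{3.4}$$

*Consequently, (1.2) holds if and only if $\tau_n\to0$. If $\tau_n\to\tau<\infty$, the left side of (1.2) converges in distribution to $N(\kappa\tau/\sqrt2,1)$. If $\tau_n\to\infty$, it tends to $\infty$ in probability.*

**Remark 3.** The stochastic error of the nonparametric fit has order $\{q/(nh)\}^{1/2}$. Standard orthogonality arguments ask for this to be $o(n^{-1/4})$. In the setting of Theorem 4 the exact requirement is $o(p^{-1/4})$, and Theorem 2 relaxes it to a logarithmic rate. The function $2K-K*K$ also appears in the generalized likelihood ratio theory of Fan, Zhang and Zhang [8].

### 3.3. Partially linear model

When $q=1$ and $X\equiv1$, we have $V=Z-E(Z\mid U)$. Small bandwidths are then useful because they accommodate rough functions.

**Theorem 5.** *Let $X\equiv1$. Assume (C1)–(C4), conditionally sub-Gaussian covariates, $r_\alpha=O(h^s)$ and $r_\mu=O(h^t)$ with $s,t>0$. Let $p\asymp n^\gamma$ and $h\asymp n^{-\ell}$, where $0<\gamma<2/3$, $0<\ell<1$ and*

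$$\max\{1-2\ell(s+t),\ \gamma-2\ell s,\ \ell(1-2s)\}<\gamma/2. \tag{3.5}$$

*Then (3.2) holds. If the error variance depends on $U$ only and $\ell<1-\gamma/2$, then (1.2) holds. If the error variance and $E(VV^T\mid U)$ are constant, $f$ is uniformly Lipschitz and $\ell\ge1-\gamma/2$, then (1.2) fails.*

For example, (3.5) holds for $\ell$ close to one whenever $s>1/2-\gamma/4$, however small $t$ is.

## 4. Numerical illustrations

The figures in this section are computed from the theorems, not from simulations.

The failure of (1.2) can occur at an ordinary bandwidth. Take $h\asymp n^{-1/5}$, $r_\alpha+r_\mu=O(h^2)$, conditionally sub-Gaussian covariates, and $p\asymp q\asymp n^\gamma$. Then (C5) and (C6) hold for all $0<\gamma<2/3$, so (3.3) is valid under (C1)–(C4). In the setting of Theorem 4, the usual region is valid exactly when $\gamma<8/15$. Its coverage tends to zero when $8/15<\gamma<2/3$.

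For the Epanechnikov kernel, $\kappa\approx0.851$. In the setting of Theorem 4, the usual 95% region has limiting coverage $\Phi(1.645-\kappa\tau/\sqrt2)$, where $\Phi$ is the standard normal distribution function.

**Table 1.** Limiting coverage at nominal level 0.95.

| $\tau$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Centre $p$ | 0.95 | 0.91 | 0.85 | 0.67 | 0.22 |
| Centre $\hat m_n(\beta)$ | 0.95 | 0.95 | 0.95 | 0.95 | 0.95 |

## Appendix A. Proof of the theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$. With $I$ ranging over intervals, define

$$\zeta_X=E\max_{i\le n}|X_i|^2,\qquad \zeta_V=E\max_{i\le n}|V_i|^2,\qquad v_n=h^{-1}\sup_{|I|\le h}\|E(VV^T1\{U\in I\})\|,$$

$$d_n=nr_\mu^2+\zeta_V\log n+h^{-1}\min(pq,\ \zeta_X\log n).$$

The regularity conditions are as follows.

**(C1)** $U$ takes values in $[0,1]$, and $c\le f\le C$ there.

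**(C2)** The eigenvalues of $E(XX^T\mid U)$ and of $\Sigma_V=E(VV^T)$ lie in $[c,C]$. Also $E|X|^4\le Cq^2$ and $E|V|^4\le Cp^2$.

**(C3)** $E(\varepsilon\mid U,X,Z)=0$, $E(\varepsilon^2\mid U,X,Z)\ge c$ and $E(\varepsilon^6\mid U,X,Z)\le C$.

**(C4)** $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, and $K'$ has bounded variation.

**(C5)** $p\to\infty$, $h\to0$, $\zeta_X\log^2n=o(nh)$ and $\sqrt p\,(\zeta_V+v_n\zeta_X)=o(n)$.

**(C6)** $r_\mu\to0$, $\zeta_Xr_\alpha^2\to0$ and $d_nr_\alpha^2=o(\sqrt p)$.

These conditions imply $\zeta_X\ge cq$, $\zeta_V\ge cp$ and $c\le v_n\le C/h$. Since $\zeta_V\le Cp\sqrt n$ and $\zeta_V^2=o(n^2/p)$, we have $\zeta_V=O(n^{5/6})$. Hence $d_n=o(n)$.

We use a seminorm adapted to the smoother. Let $y$ be an $n\times d$ matrix with rows $y_i^T$. For $t\in[0,1]$, let $T_y(t)$ stack the $q\times d$ blocks

$$\sum_i1\{(m+t)h\le U_i<(m+1)h\}\,X_iy_i^T,\qquad 0\le m\le1/h.$$

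Define

$$\mathcal N(y)^2=\frac1{nh}\sup_t\|T_y(t)\|_F^2,\qquad \mathcal N_1(y)^2=\mathcal N(y)^2+\frac1{nh}\sum_i|X_i|^2|y_i|^2.$$

Note that $\mathcal N(yQ)\le\|Q\|\mathcal N(y)$ for any matrix $Q$. Finally, let $\mathbf W=\mathbf Z-\mathbf V$.

**Proof of Theorems 1 and 2.** Condition on the covariates and put $a=\hat{\mathbf Z}\Sigma_0^{-1/2}$. Neither (2.2) nor (3.1) changes when $\hat{\mathbf Z}$ is replaced by $a$.

By Lemma B.4, the eigenvalues of $\Sigma_0/n$ lie in $[c,C]$ with probability tending to one. In the notation of assumptions (F1)–(F3) of Appendix B, Lemmas B.3 and B.4 give $\|S\|\le C$ with probability tending to one, and

$$\epsilon_n=O_P\{\zeta_X/(nh)\},\qquad \|S^Ta\|^2=O_P(d_n/n),\qquad \rho^2=O_P\{(\zeta_V+v_n\zeta_X)/n\},$$

$$\max_ib_i^2=O_P(\zeta_Xr_\alpha^2),\qquad |a^Tb|^2+\rho^2|b|^2=O_P(d_nr_\alpha^2).$$

By (C5) and (C6), assumptions (F1)–(F3) hold in probability. Every subsequence therefore has a further subsequence along which they hold almost surely.

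Apply Lemmas B.8 and B.9 conditionally along it, and use bounded convergence. Since $\operatorname{tr}\Gamma=m_n$ and $\lambda=\Sigma_0^{-1/2}\hat\lambda$ in the notation of those lemmas, both theorems follow. □

**Proof of Theorem 3.** We have

$$\Omega^\circ=-SD-DS^T+SDS^T-\operatorname{diag}(\omega_i-\sigma_i^2).$$

Lemma B.3 gives $|\omega_i-\sigma_i^2|\le C|X_i|^2/(nh)$ and $\mathcal N_1(y)\le C\|y\|_F$. It also gives, simultaneously for all $y,z,Q$,

$$|\operatorname{tr}(Qz^T\Omega^\circ y)|\le C\|Q\|\{\mathcal N(z)\mathcal N(Dy)+\mathcal N(Dz)\mathcal N(y)+\mathcal N_1(z)\mathcal N_1(y)\}. \tag{A.1}$$

By Lemma B.4(iv) and $E(|X|^2|V|^2)\le Cpq$, we have $\mathcal N_1(\mathbf V)^2=O_P(pq/h)$. Also

$$\|\hat{\mathbf Z}-\mathbf V\|_F\le C\mathcal N(\mathbf V)+\|A\mathbf W\|_F=O_P(\sqrt{n\delta_n}).$$

Hence $\mathcal N_1(\hat{\mathbf Z})=O_P(\sqrt{n\delta_n})$.

In general, $\mathcal N(D\hat{\mathbf Z})\le C\|\hat{\mathbf Z}\|_F=O_P(\sqrt{np})$. Then (2.3) and (A.1) give $m_n-p=O_P(\delta_n+\sqrt{p\delta_n})$, which is $o_P(\sqrt p)$ in case (a).

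In case (b), the matrices $\sigma_i^2X_iV_i^T$ are centred given $U_i$. The proof of Lemma B.4(iv) then gives $\mathcal N(D\mathbf V)^2=O_P(pq/h)$. So $\mathcal N(D\hat{\mathbf Z})=O_P(\sqrt{n\delta_n})$ and $m_n-p=O_P(\delta_n)$.

In both cases Theorem 2 yields (1.2). □

**Proof of Theorem 4.** Since $m_n$ is unchanged by rescaling $D$, take $D=I$. The right side of (A.1) is then at most $C\|Q\|\mathcal N_1(z)\mathcal N_1(y)$.

Write $\hat{\mathbf Z}=A\mathbf V+A\mathbf W$. The bounds above and Lemma B.4 give

$$\mathcal N_1(A\mathbf V)^2=O_P(pq/h),\qquad \mathcal N_1(A\mathbf W)^2=o_P(n\sqrt p),\qquad \|n\Sigma_0^{-1}-\Sigma_V^{-1}\|=o_P(1).$$

With $B=A^T\Omega^\circ A$, it follows that

$$m_n-p=\frac1n\sum_{i,j}B_{ij}V_i^T\Sigma_V^{-1}V_j+o_P\Big(\frac{pq}{nh}+\sqrt p\Big).$$

Condition on all the $(U_i,X_i)$. The double sum has mean

$$p\operatorname{tr}B=p\operatorname{tr}(\Omega^\circ\Omega)=p\|\Omega^\circ\|_F^2.$$

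Since $\|B\|\le C$, its variance is at most $Cnp+C\sum_iE(|V_i|^4\mid U_i,X_i)=O_P(np^2)$. After division by $n$, its fluctuation is $O_P(p/\sqrt n)=o_P(\sqrt p)$.

Lemma B.5 now gives (3.4). The remaining assertions follow from Theorem 2, by passing to subsequences on which $\tau_n$ converges in $[0,\infty]$. □

**Proof of Theorem 5.** Here $\zeta_X=1$, $\zeta_V=O(p)$ and $v_n=O(1)$, so (C5) holds. Moreover,

$$d_nr_\alpha^2=O(nh^{2s+2t}+ph^{2s}\log n+h^{2s-1}\log n),$$

so (3.5) implies (C6). Since $\tau_n\asymp n^{\gamma/2+\ell-1}$, the three claims follow from Theorems 2, 3(b) and 4. □

## Appendix B. Some lemmas

We first record three published results.

**Lemma B.1.**

*(a) ([20, Theorems I and 4.1].) Let $Y_j$ be independent centred $d_1\times d_2$ matrices. Put $d=d_1+d_2$ and $v=\max(\|\sum EY_jY_j^T\|,\|\sum EY_j^TY_j\|)$. Then*

$$E\Big\|\sum Y_j\Big\|^2\le C\{v\log d+(\log d)^2E\max_j\|Y_j\|^2\}.$$

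*The last term may be omitted if the $Y_j$ are fixed matrices multiplied by independent random signs.*

*(b) (A special case of [6, Theorem 5.2].) Let $x$ have independent coordinates with mean zero, variance one and uniformly bounded fourth moments. If $B$ is symmetric with zero diagonal and $\|B\|/\|B\|_F\to0$, then $x^TBx/(\sqrt2\|B\|_F)\xrightarrow{d}N(0,1)$.*

*(c) ([10, Section 5.5].) We have $\|B\circ B'\|\le\|B\|\|B'\|$. If $B'_{ij}=y_i^Tz_j$, then $\|B\circ B'\|\le\|B\|\max_i|y_i|\max_j|z_j|$.*

The next lemma is a uniform version of an argument of Rudelson [18]. The class $\mathcal C$ consists either of the intervals of length at most a given number, or of the sets $\{u:\text{the fractional part of }u/h\text{ is at least }t\}$, $t\in[0,1]$.

**Lemma B.2.** *Let $(U_i,x_i,y_i)$ be i.i.d., where $x_i$ and $y_i$ are square integrable vectors of dimension $O(n)$. Put $\zeta_x=E\max_i|x_i|^2$ and*

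$$L_x=n\sup_{I\in\mathcal C}\|E\,1_I(U)xx^T\|+\zeta_x\log n,$$

*and define $\zeta_y,L_y$ likewise. Then*

$$E\sup_I\Big\|\sum_i1_I(U_i)x_ix_i^T\Big\|\le CL_x,$$

$$E\sup_I\Big\|\sum_i1_I(U_i)x_iy_i^T-nE\,1_I(U)xy^T\Big\|\le C\{(\zeta_xL_y+\zeta_yL_x)\log n\}^{1/2}.$$

**Proof.** Let $L_x'$ be the left side of the first inequality. Symmetrize the second expression and condition on the data. The class $\mathcal C$ picks out at most $n^2+1$ subsets of the sample. Arrange the corresponding signed sums in one block diagonal matrix.

Lemma B.1(a) and the Cauchy–Schwarz inequality give the second bound with $L_x',L_y'$ in place of $L_x,L_y$. Taking $y=x$ gives $L_x'\le L_x+C(\zeta_xL_x'\log n)^{1/2}$. Hence $L_x'\le CL_x$. □

Conditions (C1)–(C6) are in force in Lemmas B.3–B.5.

**Lemma B.3.** *With probability tending to one, $S$ is well defined and, for all matrices $y,z$ of the same size,*

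$$|\operatorname{tr}(z^TSy)|\le C\mathcal N(z)\mathcal N(y),\qquad \mathcal N(y)\le C\|y\|_F. \tag{B.1}$$

*On the same event, $\|Sy\|_F+\|S^Ty\|_F\le C\mathcal N(y)$, $\|S\|\le C$, and*

$$|S_{ii}|+\sum_j(S_{ij}^2+S_{ji}^2)\le C|X_i|^2/(nh). \tag{B.2}$$

**Proof.** Extend $\Lambda$ by zero outside $[0,1]$. Apply Lemma B.2 with $x=y=X$ to intervals of length at most $4h$. With probability tending to one,

$$\sup_{|I|\le4h}\Big\|\sum_{U_j\in I}X_jX_j^T\Big\|\le Cnh. \tag{B.3}$$

This proves the second inequality in (B.1).

A Lipschitz function $\psi$ supported on $[-2,2]$ is a signed mixture of interval indicators. The same lemma therefore gives

$$\sup_{u\in[0,1]}\Big\|\frac1{nh}\sum_j\psi(s_j(u))X_jX_j^T-\int\psi(s)\Lambda(u+hs)\,ds\Big\|=o_P(1). \tag{B.4}$$

The set $\{s:u+hs\in[0,1]\}$ contains $[0,1]$ or $[-1,0]$. So (B.4) gives $G(u)\succeq cnhI$ for all $u$, while (B.3) gives $h\|G'(u)\|\le Cnh$ almost everywhere. Thus

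$$\|\Theta_r(u)\|+h\|\Theta_r'(u)\|\le C/(nh),\qquad r=0,1. \tag{B.5}$$

Put $\phi(u)=\sum_r\Theta_r(u)\sum_jK_r(s_j(u))X_jy_j^T$ on $[0,1]$, and $\phi(u)=\phi(1)$ for $u>1$. Let $\Psi(t)$ stack the blocks $\phi((m+t)h)$. The $i$th row of $Sy$ is $X_i^T\phi(U_i)$. Writing $\phi$ on each cell $[mh,(m+1)h)$ as the integral of its derivative gives

$$\operatorname{tr}(z^TSy)=\langle T_z(0),\Psi(0)\rangle+\int_0^1\langle T_z(t),\Psi'(t)\rangle\,dt. \tag{B.6}$$

Let $\psi$ be one of $K_0,K_1,K_0',K_1'$, taken right continuous. For $k\in\{-1,0,1\}$, the function $s\mapsto\psi(k+s-t)$ on $[0,1)$ is the distribution function of a signed measure of total variation at most $C$. This measure does not depend on $m$.

Hence the stack over $m$ of $\sum_j\psi(U_j/h-m-t)X_jy_j^T$ is a sum of three integrals of shifted copies of $T_y(s)$. Its Frobenius norm is at most $C\sup_s\|T_y(s)\|_F$. By (B.5),

$$\|\Psi(0)\|_F+\|\Psi'(t)\|_F\le C(nh)^{-1}\sup_s\|T_y(s)\|_F$$

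for almost every $t$. Now (B.6) proves (B.1).

The bounds on $Sy$, $S^Ty$ and $\|S\|$ follow by duality. For (B.2), take $y$ and $z$ to be the $i$th coordinate vector, for which $\mathcal N^2=|X_i|^2/(nh)$. □

This proof applies to any matrix of the form (2.1) whose coefficients satisfy (B.5).

**Lemma B.4.** *The following bounds hold.*

*(i) $\|\hat{\mathbf Z}-\mathbf V\|^2+\|S^T\hat{\mathbf Z}\|^2=O_P(d_n)$, and $\|\mathbf V^T\mathbf V-n\Sigma_V\|+\|\Sigma_0-\mathbf V^TD\mathbf V\|=o_P(n)$.*

*(ii) $\max_i(|\hat Z_i|^2+|\tilde Z_i|^2)=O_P\{\min(d_n,\ \zeta_V+v_n\zeta_X)\}$.*

*(iii) $|b|^2=O_P(nr_\alpha^2)$, $\max_ib_i^2=O_P(\zeta_Xr_\alpha^2)$ and $|\hat{\mathbf Z}^Tb|^2=O_P(nd_nr_\alpha^2)$.*

*(iv) $\mathcal N(\mathbf V)^2=O_P(pq/h)$ and $\|A\mathbf W\|_F^2=O_P\{n\min(p,q)r_\mu^2\}$.*

**Proof.** *Step 1: the matrix $\mathbf V$.* Condition on the $U_i$ and order the observations by the fractional part of $U_i/h$. Then $T_{\mathbf V}(t)$ runs through partial sums of independent centred matrices. Doob's inequality gives

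$$E\mathcal N(\mathbf V)^2\le4h^{-1}E(|X|^2|V|^2)\le Cpq/h.$$

Next apply Lemma B.2 with $y_i=V_i$, and with $x_i$ equal to $X_i$ placed in the block of its cell. Here $L_x=O(nh)$ and $L_y=O(n)$, so

$$\sup_t\|T_{\mathbf V}(t)\|^2=O_P\{(n\zeta_X+nh\zeta_V)\log n\}.$$

Combining the two bounds gives

$$\sup_{|\theta|=1}\mathcal N(\mathbf V\theta)^2=O_P(d_n). \tag{B.7}$$

By Lemma B.3, $\|S\mathbf V\|^2+\|S^T\mathbf V\|^2=O_P(d_n)$. Lemma B.2 also gives $\|\mathbf V^T\mathbf V-n\Sigma_V\|=o_P(n)$.

*Step 2: localization.* Let $\|y\|_{\rm loc}$ be the largest spectral norm of a submatrix $(y_i^T)_{U_i\in I}$ with $|I|\le h$. Since $S_{ij}=0$ when $|U_i-U_j|>h$, Lemma B.3 gives

$$\|Sy\|_{\rm loc}\le C\|y\|_{\rm loc},\qquad |(Sy)_i|^2+|(S^Ty)_i|^2\le C\frac{|X_i|^2}{nh}\|y\|_{\rm loc}^2. \tag{B.8}$$

For $k=0,1,2$, the intervals $[(m-1)h,(m+2)h)$ with $m\equiv k\pmod 3$ tile the line. Subtract from $\alpha$ and $\mu$ their affine approximations on each tile. Form $\mathbf M^k$ and $\mathbf W^k$ from the remainders, just as $\mathbf M$ and $\mathbf W$ are formed from $\alpha$ and $\mu$.

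Let $\Pi_k$ be the diagonal projection that keeps the observations with $\lfloor U_i/h\rfloor\equiv k\pmod 3$. Local linear fitting reproduces affine coefficient functions, so

$$b=\sum_k\Pi_kA\mathbf M^k,\qquad A\mathbf W=\sum_k\Pi_kA\mathbf W^k. \tag{B.9}$$

By Lemma B.2 and direct calculation,

$$\max_i|W_i^k|^2=O_P(\zeta_Xr_\mu^2),\qquad \|\mathbf W^k\|_{\rm loc}^2=O_P(nhr_\mu^2),\qquad E\|\mathbf W^k\|_F^2\le Cn\min(p,q)r_\mu^2.$$

Summing over cells gives $\|\mathbf W^k\|^2=O_P(nr_\mu^2)$. The same bounds hold for $\mathbf M^k$, with $r_\alpha$ in place of $r_\mu$ and $1$ in place of $p$.

*Step 3: conclusions.* Part (iv) and the first two bounds in (iii) now follow from (B.8) and (B.9). Part (i) follows from $\hat{\mathbf Z}-\mathbf V=-S\mathbf V+A\mathbf W$ and $\max_i|\omega_i-\sigma_i^2|=o_P(1)$.

Part (i) and $\zeta_V\le d_n$ give the bound $O_P(d_n)$ in (ii). For the other bound, Lemma B.2 gives $\|\mathbf V\|_{\rm loc}^2=O_P(nhv_n+\zeta_V\log n)$. By (B.8) and (B.9), the same holds for $\hat{\mathbf Z}$. The row bound in (B.8) then gives $O_P(\zeta_V+v_n\zeta_X)$.

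Finally,

$$\hat{\mathbf Z}^Tb=(\hat{\mathbf Z}-\mathbf V)^Tb+\sum_k(\Pi_k\mathbf V)^T\mathbf M^k-\sum_k(\Pi_k\mathbf V)^TS\mathbf M^k.$$

The first term is $O_P\{(nd_n)^{1/2}r_\alpha\}$ by (i). So is the third, by (B.1), (B.7) and $\mathcal N(\Pi_ky)\le\mathcal N(y)$.

Each summand of the second term is a sum of i.i.d. centred vectors. By symmetrization, its expected norm is at most

$$2E(\max_i|V_i|\,|\mathbf M^k|)\le C(n\zeta_V)^{1/2}r_\alpha.$$

This completes (iii). □

**Lemma B.5.** *If $D=I$ and $\Lambda$ is uniformly Lipschitz on $[0,1]$, then $\|\Omega^\circ\|_F^2=\{\kappa+o_P(1)\}q/h$.*

**Proof.** Call a matrix *negligible* if its squared Frobenius norm is $o_P(q/h)$. A diagonal matrix with entries $O\{|X_i|^2/(nh)\}$ is negligible, because $E|X|^4\le Cq^2$ and $q=o(nh)$.

We use the following observation. Let $F(u,v)$ be a nonrandom $q\times q$ matrix function that is bounded in spectral norm and vanishes for $|u-v|>2h$. Suppose it tends to zero uniformly for $u\in[3h,1-3h]$. Then

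$$\big((nh)^{-1}X_i^TF(U_i,U_j)X_j\big)_{i,j}\quad\text{is negligible.} \tag{B.10}$$

Indeed, its off-diagonal part has expected squared norm at most $Ch^{-2}qE\|F(U_1,U_2)\|^2=o(q/h)$.

Define

$$S[\psi]_{ij}=(nh)^{-1}\psi(s_j(U_i))X_i^T\Lambda(U_i)^{-1}X_j,\qquad \bar S=S[K].$$

The conclusions of Lemma B.3 hold for $\bar S$ as well.

By (B.4) and the symmetry of $K$, we have $nh(\Theta_0(u),\Theta_1(u))=(\Lambda(u)^{-1},0)+o_P(1)$ uniformly on $[h,1-h]$. By (B.3), the corresponding rows of $S-\bar S$ have squared norm $o_P(1)|X_i|^2/(nh)$, uniformly. The boundary rows contribute $O_P(q)$ in total.

Thus $S-\bar S$ is negligible, and hence so is $SS^T-\bar S\bar S^T$. By (B.10), $\bar S^T-\bar S$ is negligible too.

Consider $(\bar S\bar S^T)_{il}=\sum_j\bar S_{ij}\bar S_{lj}$ for $i\ne l$. The terms $j=i$ and $j=l$ form a matrix of Frobenius norm at most $2\max_i|\bar S_{ii}|\,\|\bar S\|_F$, which is negligible. The other terms add up to

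$$\frac1{nh}X_i^T\Lambda(U_i)^{-1}J_{il}\Lambda(U_l)^{-1}X_l,\qquad J_{il}=\frac1{nh}\sum_{j\ne i,l}K(s_j(U_i))K(s_j(U_l))X_jX_j^T.$$

Given $U_i$ and $U_l$, the matrix $J_{il}$ and the vectors $X_i,X_l$ are independent. Also

$$E\|J_{il}-E(J_{il}\mid U_i,U_l)\|_F^2\le Cn(nh)^{-2}h^2E|X|^4\le Cq^2/n.$$

Replacing $J_{il}$ by its conditional mean therefore changes the matrix by expected squared norm $O\{q^2/(nh^2)\}=o(q/h)$.

For $U_i\in[3h,1-3h]$, that conditional mean is $(K*K)(s_l(U_i))\Lambda(U_l)+O(h+1/n)$. By (B.10), $\bar S\bar S^T-S[K*K]$ is negligible. Altogether, $\Omega^\circ+S[2K-K*K]$ is negligible.

Finally, (B.4) with $\psi=(2K-K*K)^2$ gives

$$\|S[2K-K*K]\|_F^2=\frac{\kappa+o_P(1)}{nh}\sum_iX_i^T\Lambda(U_i)^{-1}X_i+O_P(q).$$

The summands have mean $q$ and variance $O(q^2)$, which proves the lemma. □

The remaining lemmas concern a fixed design. Let $S$ $(n\times n)$, $a$ $(n\times p)$ and $b\in\mathbb R^n$ be nonrandom. Let the $\varepsilon_j$ be independent and centred, with variances $\sigma_j^2\ge c$ and $E\varepsilon_j^6\le C$. Define $A,D,\omega_i$ as in Section 2, and put

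$$\tilde a=A^Ta,\qquad \Gamma=\tilde a^TD\tilde a,\qquad \rho_i=|a_i|,\qquad \rho=\max_i\max(|a_i|,|\tilde a_i|),$$

$$w=A\boldsymbol\varepsilon,\qquad e=w+b,\qquad \xi=a^Tw=\tilde a^T\boldsymbol\varepsilon,\qquad x_i=a_i^T\xi,\qquad t_i=e_ix_i.$$

We assume the following.

**(F1)** $\|S\|\le C$, and $\epsilon_n:=\max_i\{|S_{ii}|+\sum_j(S_{ij}^2+S_{ji}^2)\}=o(\log^{-2}n)$.

**(F2)** $p\to\infty$, $\sum_i\omega_ia_ia_i^T=I$, $\|S^Ta\|\to0$ and $p\rho^4\to0$.

**(F3)** $\max_i|b_i|\to0$ and $|a^Tb|^2+\rho^2|b|^2=o(\sqrt p)$.

It follows that

$$\|a\|+\|\tilde a\|\le C,\qquad \|a\|_F^2+\|\tilde a\|_F^2\le Cp,\qquad \|\Gamma-I\|\to0,\qquad p\rho^2=o(\sqrt p).$$

We first truncate the errors. Put $\chi_j=\max(|\tilde a_j|,1/n)$. Let $E_j$ be the union of $\{|\varepsilon_j|>1/\chi_j\}$ and an independent event of probability $\chi_j^6$. Then $\chi_j^6\le P(E_j)\le C\chi_j^6$, so the conditional mean and standard deviation of $\varepsilon_j$ given $E_j$ are $O(1/\chi_j)$.

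On $E_j$, replace $\varepsilon_j$ by that mean plus or minus that standard deviation, using an independent fair sign. This preserves the mean and variance of $\varepsilon_j$ and keeps its sixth moment bounded. It changes the sample with probability at most $C\sum_j\chi_j^6\to0$.

We may therefore assume $|\varepsilon_j|\le C/\chi_j$, and hence

$$E|\varepsilon_j|^m\le C\chi_j^{-(m-6)_+},\qquad m\le12. \tag{B.11}$$

To handle the dependence among the $e_i$ we use Wick products; see [2]. For bounded variables $l_1,\dots,l_d$, define

$${:}l_1\cdots l_d{:}\ =\ \partial_{\theta_1}\cdots\partial_{\theta_d}\,\frac{\exp(\sum_k\theta_kl_k)}{E\exp(\sum_k\theta_kl_k)}\bigg|_{\theta=0}.$$

This product is multilinear, is centred for $d\ge1$, and factorizes over independent groups of variables. The Leibniz rule gives

$$w_i^rx_i^s=\sum_{r'\le r,\ s'\le s}\binom r{r'}\binom s{s'}E(w_i^{r-r'}x_i^{s-s'})\ {:}w_i^{r'}x_i^{s'}{:}\,. \tag{B.12}$$

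**Lemma B.6.** *Assume (F1)–(F3) and (B.11). Let $y_i$ be nonrandom vectors, and let $r,s\le3$ with $r+s\ge1$. Then*

$$E\Big|\sum_iy_i\,{:}w_i^rx_i^s{:}\Big|^2\le\begin{cases}C\sum_i|y_i|^2\rho_i^{2s},&r\ge1,\\ C\sum_i|y_i|^2\rho_i^{2s-2},&r=0.\end{cases} \tag{B.13}$$

*Moreover, $\max_i|t_i|=o_P(1)$, and each of the following is $o_P(\sqrt p)$:*

$$\sum_it_i^4,\qquad \sum_it_i^3,\qquad \sum_i(e_i^2-\omega_i)x_i^2,\qquad \Big|\sum_ia_i(e_i^2-\omega_i)x_i\Big|^2. \tag{B.14}$$

**Proof.** Write $a_i=\rho_i\hat a_i$ with $|\hat a_i|=1$. Put $P_{ij}=a_i^T\tilde a_j$ and $\hat P_{ij}=\hat a_i^T\tilde a_j$. Then $x=P\boldsymbol\varepsilon$, $\|P\|\le C$, $|\hat P_{ij}|\le\chi_j$ and $\sum_j\hat P_{ij}^2\le C$.

*Step 1: moments.* Let $k_{j,m}$ be the $m$th cumulant of $\varepsilon_j$. The joint cumulant of $r$ copies of $w_i$ and $s$ copies of $x_i$ is

$$c_i(r,s)=\rho_i^s\sum_jk_{j,r+s}A_{ij}^r\hat P_{ij}^s.$$

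Let $r,s\le6$ and $r+s\ge2$. By (B.11), $(r+s-6)_+$ of the factors $\hat P_{ij}$ absorb the growth of $k_{j,r+s}$. At least two square summable factors remain, so $|c_i(r,s)|\le C\rho_i^s$. The moment–cumulant formula gives

$$|Ew_i^rx_i^s|\le C\rho_i^s,\qquad r,s\le6. \tag{B.15}$$

Thus $\sum_iEt_i^6\le Cp\rho^4\to0$ and $\sum_iEt_i^4\le Cp\rho^2=o(\sqrt p)$.

*Step 2: proof of (B.13).* Expand the Wick product by multilinearity. Group the index tuples by the partition that records which indices are equal. For a block $B$ with $r_B$ positions from $w_i$ and $s_B$ from $x_i$, put

$$L^B_{ij}=A_{ij}^{r_B}P_{ij}^{s_B}\{E({:}\varepsilon_j^{|B|}{:})^2\}^{1/2}.$$

Terms involving different sets of indices are orthogonal, and a bounded number of terms share each set. Each partition therefore contributes at most

$$C\sum_{(j_B)}\Big|\sum_iy_i\prod_BL^B_{ij_B}\Big|^2. \tag{B.16}$$

By (B.11), the last factor of $L_{ij}^B$ is at most $C\chi_j^{-(|B|-3)_+}$, and $(|B|-3)_+\le s_B$. We apply Lemma B.1(c) in two cases.

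- If $r_B\ge1$, use the multiplier $\hat P_{ij}/\chi_j$. This shows that $L^B$ is $\operatorname{diag}(\rho_i^{s_B})$ times a matrix of bounded norm.
- If $r_B=0$, write $P_{ij}^{s_B}=\rho_i^{s_B-1}P_{ij}\hat P_{ij}^{s_B-1}$. This shows that $L^B$ is $\operatorname{diag}(\rho_i^{s_B-1})$ times a matrix of bounded norm.

In both cases the $i$th row of $L^B$ has norm at most $C\rho_i^{s_B}$.

Choose one block, with $r_B\ge1$ if possible. In (B.16), sum first over its index, using the operator norm bound. Then sum over the other indices, using the row bounds. This gives (B.13).

*Step 3: sums of cumulants.* Let $r,s\ge1$ with $r+s\le6$, and let the $y_i$ be scalars. The entrywise power $(A_{ij}^r)$ has bounded norm, so

$$\Big|\sum_iy_ic_i(r,s)\Big|=\Big|\sum_{i,j}A_{ij}^r\langle y_ia_i^{\otimes s},k_{j,r+s}\tilde a_j^{\otimes s}\rangle\Big|\le C\Big(\sum_iy_i^2\rho_i^{2s}\Big)^{1/2}(p\rho^{2s-2})^{1/2}. \tag{B.17}$$

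Taking $s=1$ and $y_i=c_i(r,1)$ gives the first bound below. The second follows from $|P_{ij}|\le\rho^2$ and $\|P\|_F^2\le Cp$:

$$\sum_ic_i(r,1)^2\le Cp\rho^2,\qquad \sum_i|c_i(0,3)|\le Cp\rho^2. \tag{B.18}$$

*Step 4: the cubic term.* The sum $\sum_it_i^3$ is a combination of sums $\sum_iy_iw_i^rx_i^3$ with $r\le3$ and bounded $y_i$. By (B.12), (B.13) and (B.15), each has variance at most $C\sum_i\rho_i^4\le Cp\rho^2$.

Expand its mean in cumulants. A partition without singletons contains either the block $\{x_i,x_i,x_i\}$ or a block with both $w_i$ and $x_i$. In the first case, (B.18) bounds the contribution by $Cp\rho^2$.

In the second case, suppose that block has $s'$ copies of $x_i$. The other blocks supply a weight $O(\rho_i^{3-s'})$, and (B.17) again gives $Cp\rho^2$. Hence $\sum_it_i^3=o_P(\sqrt p)$.

*Step 5: the last two terms of (B.14).* Write $e_i^2-\omega_i=(w_i^2-Ew_i^2)+2b_iw_i+b_i^2$. The term $b_i^2$ contributes $O_P(\rho^2|b|^2)=o_P(\sqrt p)$ to both expressions.

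For the rest, expand $(w_i^r-Ew_i^r)x_i^s$ by (B.12), for $r,s\in\{1,2\}$. The weights are bounded scalars when $s=2$, and bounded multiples of $a_i$ when $s=1$. By (B.13) and (B.15), the Wick terms that contain $w_i$ give sums with second moment $O(p\rho^2)$. The coefficient of ${:}x_i^s{:}$ vanishes.

When $s=2$, the remaining terms are

$$2c_i(r,1)x_i+c_i(r,2)+2\cdot1\{r=2\}\,c_i(1,1)^2.$$

Their weighted sum has mean and variance $O(p\rho^2)$, by (B.13), (B.17) and (B.18).

When $s=1$, only $c_i(r,1)$ remains. Its weighted sum has squared norm $O(p\rho^2)$, by (B.18) and $\|a\|\le C$. This proves (B.14). □

**Lemma B.7.** *Under (F1)–(F3), $\sum_i\min(e_i^2,1)a_ia_i^T\succeq cI$ with probability tending to one.*

**Proof.** We have

$$\min(e_i^2,1)\ge\tfrac12\min(\varepsilon_i^2,1)-2(S\boldsymbol\varepsilon)_i^2-2b_i^2.$$

The moment assumptions give $E\min(\varepsilon_i^2,1)\ge c$. Since $\rho^2\log p\to0$, Lemma B.1(a) shows that $\sum_i\min(\varepsilon_i^2,1)a_ia_i^T\succeq cI$ with probability tending to one. The terms $b_i^2$ contribute $o(1)$ in norm.

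It remains to bound $\|\sum_i(S\boldsymbol\varepsilon)_i^2a_ia_i^T\|$. This equals $\|\sum_jY_j\|^2$, where $Y_j=\varepsilon_j\operatorname{diag}(S_{1j},\dots,S_{nj})\,a$. The two variance matrices are

$$\sum_i(SDS^T)_{ii}\,a_ia_i^T\qquad\text{and}\qquad(SDS^T)\circ(aa^T).$$

Both have norm $O(\epsilon_n)$, the second by Lemma B.1(c).

Put $\eta_j=\sum_iS_{ij}^2\rho_i^2$. Then $\eta_j\le\epsilon_n\rho^2$ and $\sum_j\eta_j\le C\epsilon_np$. Hence

$$E\max_j\|Y_j\|^2\le C\Big(\sum_j\eta_j^3\Big)^{1/3}\le C\epsilon_n(p\rho^4)^{1/3}.$$

Lemma B.1(a) gives $E\|\sum_jY_j\|^2\le C\epsilon_n\log^2n\to0$. □

**Lemma B.8.** *Assume (F1)–(F3), and let $\mathcal R$ be the EL ratio of the vectors $g_i=a_ie_i$. With probability tending to one, it is finite and has a unique multiplier $\hat\lambda$. Moreover, $|\hat\lambda|=O_P(\sqrt p)$ and*

$$\mathcal R=|\xi|^2+o_P(\sqrt p),\qquad (2p)^{-1/2}(\mathcal R-\operatorname{tr}\Gamma)\xrightarrow{d}N(0,1).$$

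**Proof.** Let $F(\lambda)=2\sum_i\log(1+\lambda^Tg_i)$, with value $-\infty$ outside its domain. If $F$ has a maximizer $\hat\lambda$, then the weights $1/\{n(1+\hat\lambda^Tg_i)\}$ are feasible and optimal, and $\mathcal R=F(\hat\lambda)$.

We work on the event where $\max_i|t_i|\le1/6$ and the conclusion of Lemma B.7 holds. There $F$ is strictly concave on its domain.

Put $\nu=a^Tb$. Since $\xi^Tg_i=t_i$ and $\sum_i\omega_ix_i^2=|\xi|^2$, Taylor's formula gives

$$F(\xi)=|\xi|^2+2\nu^T\xi-\sum_i(e_i^2-\omega_i)x_i^2+\tfrac23\sum_it_i^3+O\Big(\sum_it_i^4\Big).$$

We have $\nu^T\xi=O_P(|\nu|)$. By Lemma B.6, $F(\xi)=|\xi|^2+o_P(\sqrt p)$.

We now show that $\xi$ nearly maximizes $F$. Let $\psi(z)=\min(z^2,|z|)$, so that $\log(1+z)\le z-\psi(z)/4$ for $z>-1$. For $\xi+\theta$ in the domain of $F$, put $z_i=\theta^Tg_i$. Then

$$\log\frac{1+t_i+z_i}{1+t_i}\le z_i(1-t_i)+2|z_i|t_i^2-\frac{\psi(z_i)}9\le z_i(1-t_i)-\frac{\psi(z_i)}{18}+18t_i^4.$$

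The last step follows by treating $|z_i|\le1$ and $|z_i|>1$ separately.

If $|\theta|\le p^{1/4}$, then $|\theta^Ta_i|\le p^{1/4}\rho\le1$ for large $n$. Consequently $\psi(z_i)\ge(\theta^Ta_i)^2\min(e_i^2,1)$. Summing and using Lemma B.7, we get

$$F(\xi+\theta)-F(\xi)\le2|\theta||\Delta|-c|\theta|^2+36\sum_it_i^4, \tag{B.19}$$

where

$$\Delta=\sum_ig_i(1-t_i)=\nu-\sum_ia_i(e_i^2-\omega_i)x_i.$$

By (F3) and Lemma B.6, $|\Delta|^2+\sum_it_i^4=o_P(\sqrt p)$. So, with probability tending to one, the right side of (B.19) is negative on the sphere $|\theta|=p^{1/4}$.

By concavity, $F$ attains its global maximum within distance $p^{1/4}$ of $\xi$. Then (B.19) gives $0\le\mathcal R-F(\xi)=o_P(\sqrt p)$. Also $|\hat\lambda|\le|\xi|+p^{1/4}=O_P(\sqrt p)$.

Finally, $|\xi|^2$ is a quadratic form in the variables $\varepsilon_j/\sigma_j$, with matrix $B=D^{1/2}\tilde a\tilde a^TD^{1/2}$. We have

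$$\operatorname{tr}B=\operatorname{tr}\Gamma,\qquad \|B\|\le C,\qquad \|B\|_F^2=\operatorname{tr}\Gamma^2\sim p,\qquad \sum_jB_{jj}^2\le Cp\rho^2=o(p).$$

The diagonal part is therefore $\operatorname{tr}\Gamma+o_P(\sqrt p)$, and Lemma B.1(b) applies to the off-diagonal part. □

**Lemma B.9.** *Assume (F1)–(F3). Put $\hat\Sigma=\sum_ie_i^2a_ia_i^T$ and $\hat\Gamma=\sum_j\hat\sigma_j^2\tilde a_j\tilde a_j^T$, with $\hat\sigma_j^2$ as in Section 3.1. Then*

$$\operatorname{tr}(\hat\Sigma^{-1}\hat\Gamma)=\operatorname{tr}\Gamma+o_P(\sqrt p).$$

**Proof.** The matrix $A\circ A-I=S\circ S-2\operatorname{diag}(S_{ii})$ has absolute row and column sums at most $2\epsilon_n$. For large $n$, the inverse $H=(A\circ A)^{-1}$ therefore exists and has absolute row and column sums at most $2$.

Both $\Delta_0=\hat\Sigma-I$ and $\Delta_1=\hat\Gamma-\Gamma$ have the form $\sum_iQ_i(e_i^2-\omega_i)$. The matrices are $Q_i=a_ia_i^T$ and $Q_i=\sum_jH_{ji}\tilde a_j\tilde a_j^T$, respectively. In both cases the nuclear norms satisfy

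$$\|Q_i\|_*\le2\rho^2,\qquad \sum_i\|Q_i\|_*\le Cp.$$

Split the sum as $\Delta'+\Delta''$, where

$$\Delta'=\sum_iQ_i({:}w_i^2{:}+2b_iw_i),\qquad \Delta''=\sum_iQ_ib_i^2.$$

For any nonrandom $B$ of bounded norm, (B.13) gives

$$E\|\Delta'\|_F^2+E\{\operatorname{tr}(B\Delta')\}^2\le Cp\rho^2.$$

Also $\|\Delta''\|_*\le2\rho^2|b|^2=o(\sqrt p)$ and $\|\Delta''\|\le C\max_ib_i^2$. It follows that $\|\Delta_k\|_F^2$ and $\operatorname{tr}(B\Delta_k)$ are $o_P(\sqrt p)$ for $k=0,1$.

Lemma B.7 gives $\|\hat\Sigma^{-1}\|=O_P(1)$. We also have the identities

$$\hat\Sigma^{-1}=I-\hat\Sigma^{-1}\Delta_0=I-\Delta_0+\Delta_0\hat\Sigma^{-1}\Delta_0.$$

Therefore

$$\operatorname{tr}(\hat\Sigma^{-1}\hat\Gamma)=\operatorname{tr}\Gamma-\operatorname{tr}(\Gamma\Delta_0)+\operatorname{tr}\Delta_1+O_P(\|\Delta_0\|_F^2+\|\Delta_0\|_F\|\Delta_1\|_F),$$

which proves the lemma. □
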